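\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Shape-robust histopolation on simplices:\\ rigidity of face moments and the cost of stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear reconstructions of finite rank that are defined on a reference $d$-simplex, $d\ge2$, and carried to other simplices by affine maps. Such a scheme is shape robust if its gradient error stays bounded with no condition on the element shape. We classify these schemes and determine their stability. A shape-robust scheme with finite Lebesgue constant preserves at most one weighted moment on each face, so no density makes enriched quadratic histopolation shape robust. Shape-robust projectors onto $\PP_k$ exist for every $k$, and their smallest Lebesgue constant lies between $d^k/(9\sqrt k)$ and $3(6d+6)^k$. Our main result allows a reconstruction of degree $N\ge k$ that reproduces $\PP_k$. For fixed $d$, the logarithm of the smallest Lebesgue constant is then of order $(k^d/N)^{1/(d-1)}$, up to a power of $\log(eN/k)$ and an additive term $O(\log 2N)$. Hence polynomially bounded Lebesgue constants become possible at degree $N=k^{d+o(1)}$, and not earlier.
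\end{abstract}

\section{Introduction}

Local histopolation recovers a function on each element of a mesh from weighted integrals over the element and its faces. Guessab and Nudo~\cite{GN} analyze a quadratic scheme based on face averages, quadratic face moments and interior moments. They show that its moment matrices are the same on all simplices when the densities and test functions are transported by affine maps. They also propose to optimize stability over the densities and to extend this optimization to higher degree.

Invariance of the moment matrices controls the values of the reconstruction on distorted elements. It does not control derivatives, which are the source of the classical angle conditions~\cite{BA,AD} and of the difficulties caused by slivers~\cite{Q}. The Crouzeix--Raviart interpolant~\cite{CR}, which is linear histopolation with uniform face densities, is known to need no angle condition~\cite{ANS}. We ask which schemes of higher order share this property, and how stable the best of them can be. We optimize over all densities, test functions and trial spaces at once.

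The closest earlier work concerns mean-value interpolation. Kergin and Hakopian interpolants map ridge functions to ridge functions~\cite{CMS}. Projectors onto $\PP_k$ that preserve homogeneous differential relations were described, on entire functions, by Calvi and Filipsson~\cite{CF}; see also~\cite{DCT,BeC}. The commutation with directional derivatives behind that description is also the basic criterion of anisotropic interpolation~\cite{AD}. Bloom and Calvi~\cite{BC} proved that a real convex set admits Kergin arrays converging for all analytic functions only if it is a (possibly degenerate) ellipse. Convergence on the disc is studied in~\cite{P}. These convergence results concern particular families of projectors, whereas our bounds on the simplex cover every shape-robust linear scheme. The form of our main estimate recalls the theorem of Platte, Trefethen and Kuijlaars~\cite{PTK} on equispaced samples, although here the data may be chosen freely.

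Let $\Lambda_d(k,N)$ be the infimum of the Lebesgue constants of the affinely transported, shape-robust linear schemes that reproduce $\PP_k$ and take values in $\PP_N$. For $d\ge2$ and $N\ge k\ge1$ we prove the following.

\begin{itemize}
\item \textbf{Classification and rigidity of face data.} Every shape-robust scheme of finite rank is polynomial and of generalized Taylor type. If its Lebesgue constant is finite, it preserves at most one moment on each face. This excludes the scheme of~\cite{GN} for every density. One average per face can be kept in every degree.

\item \textbf{Exponential cost of unisolvence.} For projectors,
\[
\frac{d^k}{9\sqrt k}\le\Lambda_d(k,k)\le3(6d+6)^k,
\qquad \limsup_{k\to\infty}\Lambda_d(k,k)^{1/k}<2d .
\]
The lower bound persists when the trial space is enriched.

\item \textbf{The trade-off between order, degree and stability.} Set $\mathcal E=(k^d/N)^{1/(d-1)}$. With positive constants depending only on $d$,
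\begin{equation}\label{main}
\frac{c\,e^{c\mathcal E}}{\log(eN/k)}\le\Lambda_d(k,N)\le CN^C\exp\big(C\mathcal E\log^{19}(eN/k)\big).
\end{equation}
Up to logarithms, polynomial stability thus requires degree $k^2$ on triangles and $k^3$ on tetrahedra, and these degrees suffice.
\end{itemize}

Section~\ref{s2} contains the classification, which adapts the description in~\cite{CF}, and the rigidity theorem. Section~\ref{s3} gives explicit projectors. The lower bounds are proved in Section~\ref{s4}, and the upper bound in~\eqref{main} in Section~\ref{s5}.

\section{General framework for shape-robust histopolation}\label{s2}

Let $d\ge2$ and $n=d+1$. Let $S\subset\R^d$ be a simplex with vertices $v_0,\dots,v_d$, barycentric coordinates $\lambda_j$ and faces $F_j=S\cap\{\lambda_j=0\}$. We write $\|\cdot\|_\infty$ for the maximum norm on $S$.

A \emph{reconstruction of order $k\ge1$} is a continuous linear map $\Pi:C^\infty(S)\to W^{1,1}(S)$ of finite rank with $\Pi p=p$ for $p\in\PP_k$. It is a \emph{projector} if $\Pi f=\sum_i\nu_i(f)\phi_i$ with $\nu_i(\phi_j)=\delta_{ij}$, as for any unisolvent set of degrees of freedom $\nu_i$. Its Lebesgue constant is
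\[
\Lambda(\Pi)=\sup\{\|\Pi f\|_\infty:\|f\|_\infty\le1\}\in[1,\infty].
\]
Extending $\Pi$ linearly to complex functions does not change this constant. For an affine bijection $\Phi:S\to K$, the transported scheme is
\[
\Pi_\Phi f=\big(\Pi(f\circ\Phi)\big)\circ\Phi^{-1}.
\]
We call $\Pi$ \emph{shape robust} if, for each polynomial $f$, the mean of $|\nabla\Pi_\Phi f|$ over $K$ is bounded uniformly over all $\Phi$ with $K$ in the unit ball. This weak requirement already implies estimates of optimal order.

\begin{theorem}\label{class}
For a reconstruction $\Pi$ of order $k$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\Pi$ is shape robust;
\item[(b)] $\Pi$ maps $(\xi\cdot x)^m$ to a function of $\xi\cdot x$, for all $\xi\in\R^d$ and $m\ge0$;
\item[(c)] there are distributions $\mu_0,\dots,\mu_N$ supported in $S$ such that
\begin{equation}\label{rep}
\Pi f(x)=\sum_{|\beta|\le N}\mu_{|\beta|}(\partial^\beta f)\frac{x^\beta}{\beta!}.
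\end{equation}
\end{enumerate}
In this case there are $C$ and $s$, depending only on $\Pi$, such that on every simplex $K$ of diameter $h\le2$,
\begin{equation}\label{err}
\|D^m(f-\Pi_\Phi f)\|_{L^\infty(K)}\le Ch^{k+1-m}\|f\|_{C^s(K)},\qquad 0\le m\le k.
\end{equation}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Let $p=(\xi\cdot x)^m$ and let $v\perp\xi$ be a unit vector. Put $\Phi(x)=a\big(x-(1-\varepsilon)(v\cdot x)v\big)$, with $a>0$ small and fixed. Since $p\circ\Phi=a^mp$,
\begin{equation}\label{flat}
\partial_v\Pi_\Phi p=a^{m-1}\varepsilon^{-1}(\partial_v\Pi p)\circ\Phi^{-1}.
\end{equation}
Letting $\varepsilon\to0$ gives $\partial_v\Pi p=0$. As $S$ is convex, (b) follows.

(b)$\Rightarrow$(c). Summing the exponential series shows that $u_\xi=\Pi e^{\xi\cdot x}$ is a function of $\xi\cdot x$. Let $r$ be the rank of $\Pi$ and let $\xi^0,\dots,\xi^r$ be pairwise nonparallel. There is a relation $\sum a_iu_{\xi^i}=0$ with, say, $a_0\ne0$. For each $i\ge1$, differentiate it in a direction orthogonal to $\xi^i$ but not to $\xi^0$. This gives $u_{\xi^0}\in\PP_{r-1}$. So $u_\xi\in\PP_{r-1}$ for $\xi$ outside at most $r$ lines, and then for all $\xi$ by continuity. Exponentials span a dense subspace, so the range of $\Pi$ consists of polynomials. Let $N$ be their largest degree.

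For $\xi\ne0$ write
\begin{equation}\label{symbol}
u_\xi(x)=\sum_{m\le N}c_m(\xi)\frac{(\xi\cdot x)^m}{m!}.
\end{equation}
The functional $f\mapsto\partial^\beta\Pi f(0)$ is a distribution supported in $S$, with Laplace transform $\xi^\beta c_{|\beta|}(\xi)$. Both $\xi_1^mc_m$ and $\xi_2^mc_m$ therefore extend to entire functions, and hence so does $c_m$. We now use the division theorem~\cite[Thm.~7.3.2]{H}: if the transform of a compactly supported distribution, divided by a polynomial, is entire, then the quotient is the transform of a distribution whose support has the same convex hull. Thus $c_m(\xi)=\mu_m(e^{\xi\cdot x})$ with $\mu_m$ supported in $S$. Since $S$ is a convex body, $\mu_m$ is bounded in some $C^s(S)$ norm~\cite[Thm.~2.3.10]{H}. Formula~\eqref{rep} holds for exponentials, hence for all $f$.

(c)$\Rightarrow$\eqref{err}$\Rightarrow$(a). Let $\Pi^{(m)}$ be given by~\eqref{rep} with $\mu_{j+m}$ in place of $\mu_j$, where $\mu_j=0$ for $j>N$. For any product $\partial$ of $m$ directional derivatives, $\partial\Pi=\Pi^{(m)}\partial$. Hence $\Pi^{(m)}$ reproduces $\PP_{k-m}$ and $\partial\Pi_\Phi=\Pi^{(m)}_\Phi\partial$. Let $g$ be $\partial f$ minus its Taylor polynomial of degree $k-m$ at a point of $K$. Then $\partial(f-\Pi_\Phi f)=g-\Pi_\Phi^{(m)}g$. Since $\|D\Phi\|\le Ch$, each $C^j(S)$ norm of $g\circ\Phi$ is at most $Ch^{k+1-m}\|f\|_{C^{j+k+1}(K)}$. This proves~\eqref{err}, and the case $m=1$ gives (a).
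\end{proof}

We set $\gamma_m=\mu_m(1)$. By~\eqref{rep}, $\Pi$ preserves $\PP_m$ and acts on $\PP_m/\PP_{m-1}$ as multiplication by $\gamma_m$. In particular, $\gamma_0=\dots=\gamma_k=1$.

\subsection{Rigidity of the face moments}

We say that $\Pi$ \emph{preserves} a finite signed measure $\nu$ on $S$ if $\nu(\Pi f)=\nu(f)$ for all $f$. Let $\mathcal I_j(f)$ be the unweighted mean of $f$ over $F_j$. The divergence theorem gives
\begin{equation}\label{div}
\frac1{|S|}\int_S(v_i-v_j)\cdot\nabla f=d\,\big(\mathcal I_j(f)-\mathcal I_i(f)\big).
\end{equation}

\begin{theorem}\label{rigid}
Let $\Pi$ be shape robust, with $\Lambda(\Pi)<\infty$.
\begin{enumerate}
\item[(i)] Every nonzero preserved measure carried by a hyperplane has nonzero total mass. Thus the preserved measures on a given face form a space of dimension at most one.
\item[(ii)] If $\Pi$ is a projector and each degree of freedom is a measure carried by a face, then $\Pi$ is the Crouzeix--Raviart interpolant.
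\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose coordinates $x=(x',x_d)$ so that $\nu$ is carried by $x_d=0$. Let $m$ be the least degree for which $\nu$ does not annihilate $\PP_m$, and choose $a\in\R^{d-1}$ with $\nu((a\cdot x')^m)\ne0$. By~\eqref{symbol}, for every $\tau\in\C$,
\[
\nu(e^{\varepsilon a\cdot x'})=\sum_{j\le N}c_j(\varepsilon a,\tau)\frac{\varepsilon^j}{j!}\,\nu\big((a\cdot x')^j\big).
\]
Dividing by $\varepsilon^m$ and letting $\varepsilon\to0$, we find $m\le N$ and $c_m(0,\tau)=1$. The coefficient of $x_d^m$ in $\Pi e^{iRx_d}$ is therefore $(iR)^m/m!$. It is bounded for real $R$, so $m=0$.

(ii) By (i) there are at most $n$ degrees of freedom. So the range is $\PP_1$, and there is one measure $\nu_j$ on each $F_j$, which we normalize to have mass one. The functionals $\mu_1(\partial_if)=\partial_i\Pi f$ are combinations of the $\nu_j$. Hence $\nabla\mu_1$ is a measure on $\partial S$. A compactly supported distribution whose gradient is a measure is an integrable function. Therefore $\mu_1$ is the uniform density on $S$.

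By~\eqref{div}, the differences $\mathcal I_i-\mathcal I_j$ span the $d$-dimensional space of combinations of the $\nu_j$ with mass zero. So each $\nu_i-\nu_j$ is a combination of uniform face measures. All $\nu_j$ then agree on the $(d-2)$-skeleton. Their common part there is carried by $\bigcap_jF_j=\emptyset$. On the relative interior of $F_j$ the other measures vanish, so $\nu_j$ is uniform there. Thus $\nu_j=\mathcal I_j$.
\end{proof}

\begin{corollary}
No unisolvent instance of the quadratic scheme of~\cite{GN} is shape robust, whatever its densities, test functions and scalings.
\end{corollary}

\begin{proof}
Its degrees of freedom are measures. They include $f\mapsto\int_{F_j}fq_j\omega_j$, where $q_j\ne0$ is orthogonal to constants with respect to the face density $\omega_j$. Apply Theorem~\ref{rigid}(i).
\end{proof}

\begin{remark}
This is compatible with the affine invariance of the inf--sup constant in~\cite{GN}, which involves no derivatives. The failure is not confined to special shapes. The function $\partial_v\Pi(\xi\cdot x)^m$, with $\xi=|v|^2a-(v\cdot a)v$, depends polynomially on $(v,a)$. So if (b) fails, the blow-up~\eqref{flat} occurs for almost every direction of flattening.
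\end{remark}

\section{Explicit constructions with Dirichlet weights}\label{s3}

Let $\Omega_k$ be the probability density proportional to $\prod_j\lambda_j^k$. The following scheme has as many face moments as Theorem~\ref{rigid} allows. It uses the familiar device of matching means of derivatives; see~\cite{DS,V}.

\begin{proposition}
The face averages $\mathcal I_0,\dots,\mathcal I_d$ and the interior moments $\int_Sf\,\partial^\beta\Omega_k$, $2\le|\beta|\le k$, are unisolvent on $\PP_k$. On every simplex $K$ of diameter $h$, the associated projector satisfies
\[
\|D^m(f-\Pi_\Phi f)\|_{L^\infty(K)}\le h^{k+1-m}\|D^{k+1}f\|_{L^\infty(K)},\qquad0\le m\le k,
\]
where derivatives are measured in the multilinear operator norm.
\end{proposition}

\begin{proof}
Suppose that all the functionals vanish on $u$. Integration by parts and~\eqref{div} show that each directional derivative of $u$ of order $m\le k$ has mean zero for some probability measure. It therefore vanishes at a point. This property is affine invariant, and on $K$ it gives $\|D^mu\|\le h\|D^{m+1}u\|$. Taking $u\in\PP_k$ proves unisolvence, since there are $\dim\PP_k$ functionals. Taking $u=f-\Pi_\Phi f$ proves the estimate.
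\end{proof}

\begin{proposition}\label{upper}
We have $\Lambda_d(k,k)\le3(6n)^k$ and $\limsup_k\Lambda_d(k,k)^{1/k}\le d+\sqrt{d^2-1}$.
\end{proposition}

\begin{proof}
Let $Tf$ be the Taylor polynomial of degree $k$, averaged over its centre with density $\Omega_k$~\cite{DS}. This projector satisfies Theorem~\ref{class}(b). For $x\in S$, the value $Tf(x)$ is the sum of the Taylor coefficients of orders $0,\dots,k$, at $t=0^+$, of
\[
\int_Sf(tx+(1-t)y)\Omega_k(y)\,dy=\frac{c_k}{(1-t)^{M}}\int_Sf(y)\prod_j\big(\lambda_j(y)-t\lambda_j(x)\big)_+^k\,dy .
\]
Here $M=nk+d$ and $c_k$ is the normalizing constant of $\Omega_k$. Omitting the positive parts changes the integral by $O(t^{k+1})$. By the Dirichlet integral, for $m\le k$ the coefficient of $t^m$ in $c_k\int_S\prod_j(\lambda_j(y)+t\lambda_j(x))^kdy$ is
\[
\frac{M!}{(M-m)!}\sum_{\beta_0+\dots+\beta_d=m}\ \prod_j\frac{\lambda_j(x)^{\beta_j}}{\beta_j!}=\binom Mm .
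\]
Consequently $\Lambda(T)\le t^{-k}\big(\frac{1+t}{1-t}\big)^M$ for $0<t<1$. With $t=k/(2M)\le1/6$, this is at most $(2M/k)^ke^{36k/35}\le3(6n)^k$.

For the second bound, take $S$ regular with the unit ball $B$ as inscribed ball, so that $S\subset dB$. Let $P$ be the $L^2(B)$-orthogonal projector onto $\PP_k$. The mean of $p\in\PP_k$ over $B\cap\{\xi\cdot x=t\}$ is a polynomial of degree at most $k$ in $t$. So $P$ acts on functions of $\xi\cdot x$ as a univariate orthogonal projector, and it satisfies (b). The Nikolskii inequality gives $\|Pf\|_{L^\infty(B)}\le Ck^d\|f\|_\infty$. Chebyshev's inequality on lines through the origin then gives $\Lambda(P)\le Ck^d(d+\sqrt{d^2-1})^k$.
\end{proof}

\section{Lower bounds via an analytic disc}\label{s4}

We test $\Pi$ on a holomorphic family of ridge functions. For $|\zeta|\le1$ with $\zeta^n\ne1$, put
\[
z_j(\zeta)=\frac{e^{2\pi ij/n}+\zeta}{e^{2\pi ij/n}-\zeta},\qquad \ell_\zeta=\sum_{j=0}^dz_j(\zeta)\lambda_j .
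\]
Then $\re\ell_\zeta\ge0$ on $S$, and $\ell_0\equiv1$.

\begin{lemma}\label{disc}
Let $\Pi$ be given by~\eqref{rep}. Let $g$ be holomorphic near the closed right half-plane and bounded on it together with each derivative. If $b=n$, or if $b=iy$ with $y$ real and $|y|\le\cot(\pi/n)$, then
\[
\Big|\sum_{m\le N}\gamma_m\,g^{(m)}(1)\frac{(b-1)^m}{m!}\Big|\le\exp\Big(\int_{|\zeta|=1}\log\|\Pi(g\circ\ell_\zeta)\|_\infty\frac{|d\zeta|}{2\pi}\Big).
\]
\end{lemma}

\begin{proof}
Put $w(\zeta)=n(1+\zeta^n)/(1-\zeta^n)$ in the first case and $w\equiv iy$ in the second, so that $w(0)=b$. We claim that $w(\zeta)\in\ell_\zeta(S)$ when $|\zeta|=1$ and $\zeta^n\ne1$. By cyclic symmetry, let $\zeta=e^{2i\theta}$ with $0<\theta<\pi/n$. Then $z_j=i\cot(\theta-\pi j/n)$, and
\[
\ell_\zeta(S)=i\,[-\cot(\pi/n-\theta),\ \cot\theta].
\]
This segment contains $iy$. It also contains $in\cot n\theta$. Indeed, $t\cot t$ decreases on $(0,\pi)$, so $n\cot n\theta\le\cot\theta$. The same inequality at $\pi/n-\theta$ gives the other bound.

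Now consider the holomorphic function
\[
F(\zeta)=\sum_{m\le N}\mu_m(g^{(m)}\circ\ell_\zeta)\frac{(w(\zeta)-\ell_\zeta(0))^m}{m!}.
\]
The sum in the statement is $F(0)$. On the unit circle, the claim and~\eqref{rep} show that $F(\zeta)$ is the value of $\Pi(g\circ\ell_\zeta)$ at a point of $S$. The $\mu_m$ have finite order, so $(1-\zeta^n)^AF$ is continuous on the closed disc for a large integer $A$. Jensen's inequality applied to this function proves the lemma, because $\log|1-\zeta^n|$ has mean zero on the circle.
\end{proof}

\subsection{Projectors}

\begin{theorem}\label{proj}
Let $\Pi$ be a shape-robust projector of order $k$, and let $N\ge k$ be the largest degree in its range. Then
\[
\Lambda(\Pi)\ge\frac{d^N}{9\sqrt N}\ge\frac{d^k}{9\sqrt k}.
\]
Its norm from $C^s(S)$ to $C(S)$ is at least $cN^{-s-1/2}d^N$, where $c>0$ depends only on $s$ and $S$.
\end{theorem}

\begin{proof}
Since $\Pi^2=\Pi$, each $\gamma_m$ is $0$ or $1$. Moreover $\gamma_N=1$, for otherwise $\Pi f=\Pi(\Pi f)\in\PP_{N-1}$ for all $f$. Apply Lemma~\ref{disc} with $b=n$ and $g(u)=e^{-Nu}$. The numbers $a_m=(Nd)^m/m!$ satisfy $a_{m-1}\le a_m/d$ for $m\le N$. Using $N!\le e\sqrt N(N/e)^N$, we bound the left-hand side from below by
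\[
e^{-N}a_N\big(1-d^{-1}-d^{-3}-\cdots\big)\ge\frac{e^{-N}a_N}3\ge\frac{d^N}{9\sqrt N}.
\]
Finally, $\|g\circ\ell_\zeta\|_\infty\le1$ and $\|g\circ\ell_\zeta\|_{C^s(S)}\le CN^s|1-\zeta^n|^{-s}$. Both assertions follow.
\end{proof}

\begin{corollary}
For any shape-robust projectors $\Pi_k$ of order $k$, $k\ge1$, there is $f\in C^\infty(S)$ with $\limsup_k\|\Pi_kf\|_\infty^{1/k}\ge d$.
\end{corollary}

\begin{proof}
For $0<\rho<d$, the family $\rho^{-k}\Pi_k$ is not equicontinuous on $C^\infty(S)$. By the Banach--Steinhaus theorem, the set of $f$ on which it is bounded is meagre. Let $\rho\uparrow d$ along a sequence.
\end{proof}

\subsection{Reconstructions of higher degree}

\begin{theorem}\label{lower}
The lower bound in~\eqref{main} holds for all $d\ge2$ and $N\ge k\ge1$.
\end{theorem}

\begin{proof}
Let $\Pi$ be shape robust of order $k$, with range in $\PP_N$ and $\Lambda=\Lambda(\Pi)<\infty$. The polynomial
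\[
G(\sigma)=1-(1-\sigma)\sum_{m\le N}\gamma_m\sigma^m
\]
has degree at most $N+1$, vanishes to order at least $k+1$ at $0$, and satisfies $G(1)=1$. Lemma~\ref{disc} with $g(u)=1/(u+a)$, $\re a>0$, gives
\begin{equation}\label{Gb}
\Big|G\Big(\frac{1-b}{1+a}\Big)\Big|\le1+\Lambda\frac{|a+b|}{\re a}.
\end{equation}

Let $|\sigma|=1/8$. One of the admissible values $1-b\in\{-d,\,1,\,1\pm i\cot(\pi/n)\}$ makes an angle of at most $5\pi/12$ with $\sigma$. Define $a$ by $1+a=(1-b)/\sigma$. Then $\re a\ge|1+a|/4-1\ge|1+a|/8$ and $|a+b|\le\frac98|1+a|$. Hence $|G|\le10\Lambda$ on this circle. By the Schwarz lemma, $|G|\le10\Lambda\,2^{-k}$ for $|\sigma|\le1/16$.

Put $H(v)=G(1/(1+v))$ and
\[
y=10^{-4}(k/N)^{1/(d-1)},\quad\eta=\frac{\pi}{n^2\log(1/y)},\quad\theta=\pi-\frac\pi n-\eta,\quad L=\frac{10\Lambda}{\sin\eta}.
\]
If $|\arg v|\le\theta$, there is an admissible imaginary $b$ with $|\arg(v(1-b))|\le\pi/2-\eta$. Taking $a=v(1-b)-b$ in~\eqref{Gb} gives $|H(v)|\le L$. We also have $|H(v)|\le L2^{-k}$ for $|v|\ge17$.

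Let $p=\pi/(2\theta)<1$ and $p'=\pi/(2\pi-2\theta)$. The maximum principle in the sector $|\arg v|\le\theta$, $|v|\le17$, gives
\[
\log|H(v)|\le\log L-k\log2\cdot\re(v/17)^p .
\]
In the complementary infinite sector, $H$ has only the pole $v=-1$, of order at most $N+1$. Comparison with the Green function of that sector gives
\[
\log|H(v)|\le\log L+(N+1)\log\Big|\frac{1+(-v)^{p'}}{1-(-v)^{p'}}\Big|.
\]
We average these bounds over the circle $|v|=y^{1/p}$. Since $p'/p=\theta/(\pi-\theta)\ge d-n^2\eta/\pi$, on this circle $|v|^{p'}\le ey^d<1/2$, and the last logarithm is at most $3ey^d$. As $H(0)=1$, we obtain
\[
0\le\log L-\frac{\log2}{17\pi}\,ky+6eNy^d\le\log L-\frac{ky}{160}.
\]
The assertion follows from $ky=10^{-4}\mathcal E$ and $1/\sin\eta\le C\log(eN/k)$.
\end{proof}

\section{Near-optimal reconstructions via holomorphic extension}\label{s5}

We now reverse the preceding argument. We construct an analogue of $G$ that depends holomorphically on a complex affine function $\ell$, and use it to prescribe $\Pi(1/\ell)$. In this section $S$ is a fixed simplex with barycentre $0$, and constants depend only on $d$.

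For $z\in\C^n$ put $\|z\|=\max_j|z_j|$, $\conv z=\conv\{z_0,\dots,z_d\}$ and $\delta(z)=\dist(0,\conv z)$. Define
\[
D=\Big\{z:\ \tfrac1n\sum_jz_j=1,\ \delta(z)>0\Big\},\qquad
X_\eta=\Big\{(z,w)\in D\times\C:\ \dist(w,\conv z)\le\tfrac\eta2\delta(z)\Big\}.
\]
The coordinates $z_j=1-\xi\cdot v_j$ identify $D$ with an open set in $\C^d$, star-shaped about $\mathbf 1=(1,\dots,1)$. Its complement is a union of complex hyperplanes, so $D$ is pseudoconvex. On $D$ we have $1\in\conv z$. Hence $\delta(z)\le1\le\|z\|$, and the principal arguments $\alpha_j=\Arg z_j$ lie in an interval of length less than $\pi$ containing $0$.

\subsection{A plurisubharmonic barrier}

We abbreviate plurisubharmonic to psh. Fix a smooth probability density $\chi$ supported in the interior of $S$.

\begin{lemma}\label{rho}
There is a continuous psh function $\varrho$ on $D$ with $\big|\varrho(z)+\log\|z\|\big|\le C$.
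\end{lemma}

\begin{proof}
Let $\ell=\sum z_j\lambda_j$, $b_j(z)=\int_S\chi\lambda_j/\ell$ and $\varrho=\log\max_j|b_j|$. The $b_j$ are holomorphic and $\sum z_jb_j=1$, which gives the lower bound. If $|\nabla\ell|\le c\|z\|$ with $c$ small, then $|\ell|\ge\|z\|/2$ on $S$ and the upper bound is clear. Otherwise $|\partial_i\ell|\ge c'\|z\|$ for some $i$, and
\[
b_j=-\frac1{\partial_i\ell}\int_S\partial_i(\chi\lambda_j)\log\frac{\ell}{\|z\|}.
\]
This integral is bounded uniformly in $z$, as one sees by integrating first in $x_i$.
\end{proof}

\begin{lemma}\label{barrier}
Let $y>0$ be small enough, depending on $d$, and let $\eta=1/\log(1/y)$. There is a psh function $\varphi$ on $D\times\C$ such that
\begin{enumerate}
\item[(i)] $\varphi\le0$ on $X_\eta$;
\item[(ii)] $\varphi(z,0)\ge-Cy\eta^{-9}$ on $D$;
\item[(iii)] for each $z$, the function $\varphi(z,w)-Cy^{1-d}\eta^{-10}\log(2+|w|)$ is bounded above in $w$;
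\item[(iv)] $\varphi\le\log\max(\|z-\mathbf 1\|,|w-1|)+C$ near $(\mathbf 1,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We imitate the two sectors in the proof of Theorem~\ref{lower}. The sectors must bend, because the $z_j$ may have very different sizes.

\emph{Step 1: a cut-off logarithm.} Let $L=\eta^{-9}$. For $|\im u|<4\pi$ put
\[
h(u)=-8\log(1+\tau),\qquad\tau=L^{1/8}e^{-u/8}.
\]
Since $\re\tau>0$, the derivative $h'=\tau/(1+\tau)$ has positive real part and modulus at most one. Hence $\im h$ is odd and strictly increasing in $\im u$, and $|\im h|\le|\im u|$. Using also $h=u-\log L-8\log(1+1/\tau)$, we find
\begin{gather}
2^{-8}\min(1,|e^u|/L)\le|e^{h(u)}|\le\min(1,|e^u|/L),\label{h1}\\
|\im h(u)-\im u|\le8\eta\quad\text{if }|e^u|\le1/\eta.\label{h2}
\end{gather}

\emph{Step 2: the outer sector.} We work in $U=\{(z,w):|w|<\|z\|/\eta\}$. For $w=-te^{i\vartheta}$ with $t>0$ and $|\vartheta|<2\pi$, put
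\[
E=\sum_jh\big(\log(t/|z_j|)+i(\vartheta-\alpha_j)\big).
\]
This is locally a holomorphic function of $(z,w)$, and $\im E$ increases strictly with $\vartheta$. The set $J=\{j:|z_j|\ge\eta t\}$ is nonempty. Let $\alpha_-$ and $\alpha_+$ be the least and greatest $\alpha_j$ with $j\in J$.

At $\vartheta=\alpha_-+\pi-4\eta$, one term of $\im E$ is at least $\pi-12\eta$ by~\eqref{h2}, and each of the others is at least $-4\eta$. So $\im E>\theta:=\pi-8n\eta$ there. Similarly, $\im E<-\theta$ at $\vartheta=\alpha_+-\pi+4\eta$. The condition $|\im E|\le\theta$ therefore defines a compact interval of angles, depending continuously on $(z,t)$ and contained in
\begin{equation}\label{interval}
(\alpha_+-\pi+4\eta,\ \alpha_-+\pi-4\eta).
\end{equation}
Let $\mathcal H\subset U$ be the resulting set of points $(z,w)$. The interval~\eqref{interval} is shorter than $2\pi$, so $E$ is single valued on $\mathcal H$. The boundary of $\mathcal H$ in $U$ consists of the sides $|\im E|=\theta$ and the set $w=0$. The axis $\im E=0$ is a continuous graph $\vartheta=\vartheta_0(z,t)$, with $\min_j\alpha_j\le\vartheta_0\le\max_j\alpha_j$.

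If $(z,w)\in X_\eta$ and $t=|w|$, then $\delta(z)\le2t$. Discarding the indices outside $J$ from a convex combination, we see that $w$ is within $2\eta t$ of the convex cone generated by $\{z_j:j\in J\}$. Thus $w$ has an argument in
\begin{equation}\label{argw}
[\alpha_--4\eta,\ \alpha_++4\eta]\subset(\vartheta_0-\pi,\vartheta_0+\pi).
\end{equation}
Comparison with~\eqref{interval} shows that $X_\eta\cap\mathcal H=\emptyset$.

Define $p$, $q$ and, on $\mathcal H$, the functions $\mu$, $V$ by
\[
p=\frac{\pi}{2d\pi+8n\eta},\qquad pq\theta=\frac\pi2+\eta,\qquad\mu=|e^{pE}|,\qquad V=\re e^{pqE}.
\]
Then $d\le q\le d+C\eta$, so $y^{1-q}\le Cy^{1-d}$. The function $V$ is pluriharmonic. It equals $\mu^q$ on the axis and $-\mu^q\sin\eta$ on the sides.

\emph{Step 3: the inner sector.} Along the axis, \eqref{h1} shows that $\mu\to0$ as $t\to0$, and that $\mu\ge(2^8L)^{-np}>y$ at $t=\|z\|$. The derivative of $E$ with respect to $\log(-w)$ has positive real part, so $\mu$ increases strictly with $t$ along the axis. There is thus a unique point $w_*(z)$ on the axis with $\mu=y$. It solves $pE=\log y$, and it is holomorphic in $z$ by the implicit function theorem. Let $\Gamma$ be the part of the axis where $|w|\ge|w_*|$.

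On $U\setminus\Gamma$ define
\[
\arg(w-w_*)=\begin{cases}\vartheta_0(z,|w_*|)+\Arg(1-w/w_*),&|w|\le|w_*|,\\ \arg w+\Arg(1-w_*/w),&|w|\ge|w_*|,\end{cases}
\]
where $|\arg w-\vartheta_0(z,|w|)|<\pi$. The two formulas agree for $|w|=|w_*|$. They give a continuous argument that differs from each $\alpha_j$ by less than $3\pi$. With this branch,
\[
F=\exp\Big(p\sum_jh\Big(\log\frac{w-w_*}{z_j}\Big)\Big)
\]
is holomorphic on $U\setminus\Gamma$, and $|F|\le1$. From $|w-w_*|\le2\max(|w|,|w_*|)$ and~\eqref{h1} we get
\begin{equation}\label{Fb}
|F|\le C_1(\mu+y)\ \text{ on }\mathcal H\setminus\Gamma,\qquad|F(z,0)|\le C_1y .
\end{equation}

Let $(z,w)\in X_\eta$. The points $1$, $z_j$, $w$ and $-w_*$ lie in one open half-plane bounded by a line through $0$, namely the one whose inner normal points to the nearest point of $\conv z$. By~\eqref{argw}, our branch of $\arg(w-w_*)$ is then the principal one. It lies between $\Arg w$ and $\Arg(-w_*)$, hence in $[\min\alpha_j-4\eta,\max\alpha_j+4\eta]$. Among the numbers $\arg(w-w_*)-\alpha_j$, one is at most $4\eta$ and the other $d$ are at most $\pi+4\eta$. The symmetric lower bounds hold as well. Therefore $|\arg F|\le p(d\pi+4n\eta)=\pi/2$, that is,
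\begin{equation}\label{pos}
\re F\ge0\quad\text{on }X_\eta .
\end{equation}

Let $Q=\{\|z-\mathbf 1\|\le\frac1{10},\ |w-1|\le\frac1{10}\}$. On $Q$, \eqref{h2} gives $|\im E|>\pi$ for every choice of $\vartheta$, so $Q\cap\mathcal H=\emptyset$. On $Q$ we also have $|w-w_*|\ge\frac9{10}$ and $|\arg(w-w_*)-\alpha_j|\le\frac14$. Since $np<1$, it follows that
\begin{equation}\label{neg}
\re F\ge c\eta^9\quad\text{on }Q.
\end{equation}

\emph{Step 4: gluing.} Let $B=6C_1y^{1-q}/\sin\eta$. On $U$ define
\[
\psi_1=\begin{cases}-\re F&\text{outside }\mathcal H,\\ \max(-\re F,\ BV-3C_1y)&\text{on }\mathcal H\setminus\Gamma,\\ BV-3C_1y&\text{on }\Gamma.\end{cases}
\]
If $\mu\ge y$, then $B\mu^q\sin\eta\ge6C_1\mu$. Treating $\mu\le y$ and $\mu\ge y$ separately, we get $BV-3C_1y<-C_1(\mu+y)$ on the sides of $\mathcal H$. The same holds in $\mathcal H$ near $w=0$, where $\mu\to0$. On $\Gamma$ we have $\mu\ge y$, and so $BV-3C_1y>C_1(\mu+y)$. By~\eqref{Fb}, $\psi_1$ equals $-\re F$ near the boundary of $\mathcal H$ and equals $BV-3C_1y$ near $\Gamma$. Hence $\psi_1$ is continuous and psh, and $\psi_1\le B+1$.

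By Lemma~\ref{rho}, we can fix $C_2$ so that $\psi_2=\log|w|+\varrho(z)-C_2\le-1$ for $|w|\le2\|z\|$. This region contains $X_\eta$ and $Q$. For small $\eta$ we have $\psi_2\ge1$ when $|w|\ge\|z\|/(2\eta)$. Put $\psi=\max(\psi_1,(B+2)\psi_2)$ on $U$, and $\psi=(B+2)\psi_2$ elsewhere. This function is psh on $D\times\C$. By~\eqref{Fb}--\eqref{neg},
\[
\psi\le0\text{ on }X_\eta,\qquad\psi(z,0)\ge-C_1y,\qquad\psi\le-c\eta^9\text{ on }Q.
\]

Finally, let $\varphi_0=\log\max(\|z-\mathbf 1\|,|w-1|)+\varrho(z)-C_3$, with $C_3$ chosen so that $\varphi_0\le0$ for $|w|\le2\|z\|$. For $A=C\eta^{-9}$ with $C$ large, $A\psi<\varphi_0$ on $\partial Q$. The function $\varphi$ equal to $\varphi_0$ on $Q$ and to $\max(\varphi_0,A\psi)$ elsewhere is psh. It satisfies (i)--(iv), because $A(B+2)\le Cy^{1-d}\eta^{-10}$.
\end{proof}

\subsection{From the barrier to the reconstruction}

We use the Ohsawa--Takegoshi theorem~\cite{OT} in the following form. Let $D\subset\C^d$ be pseudoconvex, let $\Psi$ be psh on $D\times\C$, and suppose that $e^{-\Psi(\cdot,0)}$ is integrable. Then there is a holomorphic function $G$ on $D\times\C$ with $G(\cdot,0)=1$ and
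\[
\int_{D\times\C}\frac{|G|^2e^{-\Psi}}{(1+|w|^2)^2}\le C\int_De^{-\Psi(\cdot,0)},
\]
where $C$ is an absolute constant.

\begin{theorem}\label{construct}
The upper bound in~\eqref{main} holds for all $d\ge2$ and $N\ge k\ge1$.
\end{theorem}

\begin{proof}
If $N/k$ is bounded in terms of $d$, the bound follows from Proposition~\ref{upper}. We may therefore assume that $M=N/\kappa$ is large, where $\kappa=k+n$. Apply Lemma~\ref{barrier} with
\[
y=C_4\big(M^{-1}\log^{10}M\big)^{1/(d-1)}.
\]
Then $1/\eta\le\log M$, and for $C_4$ large the coefficient of the logarithm in (iii) is at most $M$. Let $G$ be the extension associated with $\Psi=2\kappa\varphi+n\log(1+|\xi|^2)$. By (ii), its weighted $L^2$ norm is at most
\[
K=C\exp\big(C\mathcal E\log^{19}(eN/k)\big).
\]

By (iii), $G$ is a polynomial in $w$ of degree at most $N+1$. By (iv), $|G|^2$ divided by the $2\kappa$-th power of the distance to $(\mathbf 1,1)$ is locally integrable in $\C^n$. So $G$ vanishes there to order at least $k+1$. If $w\in\conv z$, the ball of radius $c\eta\delta(z)$ about $(z,w)$ lies in $X_\eta$. Property (i) and the mean value inequality then give
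\begin{equation}\label{point}
|G(z,w)|\le CK\big(\eta\delta(z)\big)^{-n}\|z\|^{n+2},\qquad w\in\conv z .
\end{equation}

The function $R=(1-G)/w$ is holomorphic and has degree at most $N$ in $w$. For $x\in S$ and $\xi\in\C^d$ set
\[
P_x(\xi)=\frac1{2\pi i}\oint e^t\,R\Big(\Big(1-\frac{\xi\cdot v_j}t\Big)_{j},\ 1-\frac{\xi\cdot x}t\Big)\frac{dt}t ,
\]
where the contour surrounds the convex set $\xi\cdot S$, which contains $0$. This is an entire function of $\xi$. For fixed $\xi$ it is a polynomial of degree at most $N$ in $\xi\cdot x$. For small $\xi$ we integrate over $|t|=1$, where $G=O(|\xi|^{k+1})$, and obtain
\begin{equation}\label{repro}
P_x(\xi)=e^{\xi\cdot x}+O(|\xi|^{k+1}).
\end{equation}
In general we take the contour at distance one from $\xi\cdot S$. On it $|t|\ge1$ and $|w|\ge\delta(z)=1/|t|$. Its length, $|t|$ and $\|z\|$ are all at most $C(1+|\xi|)$. Hence~\eqref{point} gives
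\[
|P_x(\xi)|\le CK\eta^{-n}(1+|\xi|)^C\max_{x'\in S}|e^{\xi\cdot x'}|.
\]
By the Paley--Wiener--Schwartz theorem~\cite[Thm.~7.3.1]{H}, $P_x$ is the Laplace transform of a distribution $\nu_x$ supported in $S$. Fourier inversion, applied to a compactly supported extension of $f$, gives $|\nu_x(f)|\le CK\eta^{-n}\|f\|_{C^s(S)}$ with $s=s(d)$.

Define $\Pi f(x)=\nu_x(f)$. Exponentials are mapped into $\PP_N$, hence so are all smooth functions. Expanding $P_x(\varepsilon\xi)$ in powers of $\varepsilon$ shows that $\Pi$ satisfies Theorem~\ref{class}(b). By~\eqref{repro}, it has order $k$.

It remains to replace the $C^s$ norm by the maximum norm. Put
\[
\mathcal Jf(x)=\int_Sf\big((1-\varepsilon)x+\varepsilon x'\big)\chi(x')\,dx',\qquad\varepsilon=cN^{-2}.
\]
Then $\|\mathcal Jf\|_{C^s(S)}\le CN^{2s}\|f\|_\infty$. The map $\mathcal J$ preserves every $\PP_m$ and, for each $\xi$, the polynomials in $\xi\cdot x$. By Markov's inequality, $\|I-\mathcal J\|\le\frac12$ on $\PP_N$ if $c$ is small. So its inverse on $\PP_N$ has norm at most two and preserves the same subspaces. Thus $\mathcal J^{-1}\Pi\mathcal J$ is shape robust, has order $k$ and has range in $\PP_N$. Its Lebesgue constant is at most $CK\eta^{-n}N^{2s}\le CN^CK$.
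\end{proof}

\begin{corollary}
Fix $d\ge2$ and let $k\ge3$. If $\Lambda_d(k,N)\le k^A$, then $N\ge c\,k^d/(\log k)^{d-1}$, where $c=c(d,A)>0$. Conversely, there is $A=A(d)$ such that $\Lambda_d(k,N)\le k^A$ whenever $N\ge k^d(\log k)^{19(d-1)}$.
\end{corollary}

\begin{proof}
For the first claim we may assume $N\le k^d$, and then Theorem~\ref{lower} gives $\mathcal E\le C\log k$. For the second, apply Theorem~\ref{construct} with the least admissible $N$, and note that $\Lambda_d(k,N)$ is nonincreasing in $N$.
\end{proof}

\section*{Conclusions and Future Work}

For linear schemes transported by affine maps, control of the gradient on all simplices restricts both the data and the stability. A scheme with finite Lebesgue constant can preserve only one moment on each face. Unisolvent schemes have Lebesgue constants of at least $d^k/(9\sqrt k)$, however the densities are tuned. Without unisolvence, polynomial stability is recovered at degree $k^d$, up to logarithmic factors. These restrictions do not apply to methods that adapt to the element, such as the $H^1$-orthogonal projection computed separately on each simplex.

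Three questions remain open:
\begin{itemize}
\item[(i)] to find the exact growth rate of $\Lambda_d(k,k)$ within $[d,\,d+\sqrt{d^2-1}]$;
\item[(ii)] to decide whether bounded Lebesgue constants are possible with $N=O(k^d)$;
\item[(iii)] to replace the existence proof of Theorem~\ref{construct} by explicit moment functionals.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{AD} T. Apel, M. Dobrowolski, Anisotropic interpolation with applications to the finite element method, Computing 47 (1992), 277--293.
\bibitem{ANS} T. Apel, S. Nicaise, J. Sch\"oberl, Crouzeix--Raviart type finite elements on anisotropic meshes, Numer. Math. 89 (2001), 193--223.
\bibitem{BA} I. Babu\v ska, A. K. Aziz, On the angle condition in the finite element method, SIAM J. Numer. Anal. 13 (1976), 214--226.
\bibitem{BeC} F. Bertrand, J.-P. Calvi, The Newton product of polynomial projectors. Part 2: approximation properties, arXiv:2103.12510.
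\bibitem{BC} T. Bloom, J.-P. Calvi, The distribution of extremal points for Kergin interpolation: real case, Ann. Inst. Fourier 48 (1998), 205--222.
\bibitem{CF} J.-P. Calvi, L. Filipsson, The polynomial projectors that preserve homogeneous differential relations: a new characterization of Kergin interpolation, East J. Approx. 10 (2004), 441--454.
\bibitem{CMS} A. S. Cavaretta, C. A. Micchelli, A. Sharma, Multivariate interpolation and the Radon transform, Math. Z. 174 (1980), 263--279.
\bibitem{CR} M. Crouzeix, P.-A. Raviart, Conforming and nonconforming finite element methods for solving the stationary Stokes equations I, RAIRO 7 (1973), 33--75.
\bibitem{DCT} Dinh D\~ung, J.-P. Calvi, Nguy\^en Ti\^en Trung, On polynomial projectors that preserve homogeneous partial differential equations, Vietnam J. Math. 32 (2004), 109--112.
\bibitem{DS} T. Dupont, R. Scott, Polynomial approximation of functions in Sobolev spaces, Math. Comp. 34 (1980), 441--463.
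\bibitem{GN} A. Guessab, F. Nudo, Spectral Schur analysis of structured moment matrices for quadratic histopolation, arXiv:2601.00301.
\bibitem{H} L. H\"ormander, The Analysis of Linear Partial Differential Operators I, 2nd ed., Springer, 1990.
\bibitem{OT} T. Ohsawa, K. Takegoshi, On the extension of $L^2$ holomorphic functions, Math. Z. 195 (1987), 197--204.
\bibitem{P} Phung Van Manh, On the convergence of Kergin and Hakopian interpolants at Leja sequences for the disk, arXiv:1201.0607.
\bibitem{PTK} R. B. Platte, L. N. Trefethen, A. B. J. Kuijlaars, Impossibility of fast stable approximation of analytic functions from equispaced samples, SIAM Rev. 53 (2011), 308--318.
\bibitem{Q} A. Quiriny, J. Lambrechts, N. Mo\"es, V. Ku\v cera, J.-F. Remacle, Taming slivers: a robust TFEM framework for reliable computations on degenerate tetrahedral meshes, arXiv:2606.14301.
\bibitem{V} R. Verf\"urth, A note on polynomial approximation in Sobolev spaces, M2AN Math. Model. Numer. Anal. 33 (1999), 715--719.
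\end{thebibliography}
\end{document}
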